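# A Conditional $\sqrt\kappa$ Limit on the Parallel Time of Box-Constrained Quadratic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel and asynchronous coordinate descent methods try to turn more processors into less time on box-constrained problems such as the SVM dual. We ask how far any method can take this. For an explicitly given quadratic in $N$ variables with condition number $\kappa$, accelerated projected gradient reaches relative accuracy $\varepsilon$ in parallel time $\sqrt\kappa\log(1/\varepsilon)$, up to polylogarithmic factors.

We prove that such a quadratic can carry out an arbitrary computation of about the same length. In particular, any Boolean circuit of size $S$ and depth $D$ can be evaluated by solving, to relative accuracy $1/32$, one box-constrained quadratic of quasi-polynomial size with $\kappa=D^2\,\mathrm{polylog}\,S$.

Consequently, a deterministic solver with parallel time $\kappa^{1/2-\eta}\,\mathrm{polylog}\,N$, for any $\eta>0$, would let every problem in P be solved in time $n^\delta$ on quasi-polynomially many processors, and in space $n^\delta$, for every $\delta>0$. Unless this collapse occurs, the exponent $1/2$ is optimal among algorithms whose time is polylogarithmic in the input size. Under the same assumption and restriction, we obtain matching exponents when $\log(1/\varepsilon)$ is a fixed power of $\kappa$, and for SVM duals with a given kernel matrix at inverse polynomial accuracy.

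## 1 Introduction

Coordinate descent is a standard solver for SVM duals and other problems with bound constraints, and much work has gone into running it on many cores. You et al. [1] let workers perform greedy updates asynchronously on separate blocks, aiming at a speedup proportional to the number of workers. Their analysis, like others of its kind, requires the delay to be small, which limits the number of workers. A basic question remains: does the limit on speedup belong to these algorithms, or to the problem?

We study the quadratic case,

$$\min_{z\in[0,1]^N} f(z)=\tfrac12 z^\top Qz-b^\top z,\qquad I\preceq Q\preceq\kappa I, \tag{1}$$

where $Q$ and $b$ are given explicitly. A feasible $z$ is an *$\varepsilon$-solution* if $f(z)-f^*\le\varepsilon\,(f(0)-f^*)$.

Without the box, (1) is a linear system and can be solved in polylogarithmic parallel time [2]. With the box, Nesterov's method [3] uses $O(\sqrt\kappa\log(1/\varepsilon))$ rounds. Oracle lower bounds cannot show that these rounds are needed, because one round of $N+1$ gradient queries reveals the whole instance.

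Our contributions are as follows.

- **Simulation.** Up to polylogarithmic factors, a quasi-polynomial-size instance of (1) can simulate $\sqrt\kappa\log(1/\varepsilon)$ layers of an arbitrary circuit, provided $\kappa$ is at least polylogarithmic (Theorem 1). This is unconditional.
- **Optimality of acceleration.** Among algorithms whose time is polylogarithmic in the input size, a polynomial saving over Nesterov's method is possible if and only if all circuits can be evaluated in time that is an arbitrarily small power of their depth (Theorem 2). So the best exponent of $\kappa$ is either $1/2$ or $0$. It is $1/2$ unless all of P can be parallelized in the sense of Section 3.1.
- **Kernel SVM.** The same conditional bound holds for the SVM dual with a given kernel matrix, at inverse polynomial accuracy (Corollary 1).

The bounds place no restriction on how a solver works. It may be greedy or asynchronous, invert matrices, guess active sets, and use quasi-polynomially many processors.

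**Notation.** We write $t_+=\max(t,0)$, applied entrywise to vectors. The first unit vector is $e_1$, and logarithms are to base two.

## 2 Related Work

**Asynchronous coordinate descent.** Liu and Wright [4] prove linear speedup for asynchronous stochastic coordinate descent under a bound on the delay, and [1] adapts their approach to greedy selection. Cheung, Cole and Tao [5] determine how much parallelism the stochastic algorithm tolerates. Recent work treats asynchronous randomized and residual-weighted solvers for linear systems [6, 7]. All of these results concern particular algorithms.

**Oracle lower bounds.** The $\sqrt\kappa\log(1/\varepsilon)$ lower bound for sequential gradient queries is classical [3]. Lower bounds for parallel queries [8, 9, 10] use non-quadratic functions with hidden directions. In (1) nothing is hidden.

**Hardness of explicit problems.** Linear programming is P-complete [11]. The gate inequalities in that reduction can double an error at every layer, so it needs conditioning or precision that is exponential in the depth. Backurs, Indyk and Schmidt [12] prove conditional lower bounds on the total work of very accurate kernel SVM training.

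The closest hardness results come from interactive proofs. Fortnow and Lund [13] give public-coin proofs for P whose verifier uses polylogarithmic space. Kalai, Raz and Regev [14] use no-signaling proofs to show that approximating certain linear programs is P-hard under quasi-polynomial reductions. These works do not control a Euclidean condition number. To our knowledge, no tight lower bound in $\kappa$ was known for the parallel time of (1).

**Ideas we borrow.** Encoding each layer of a circuit by a multilinear polynomial comes from the sum-check literature [13, 15, 16]. Our guess-and-test gadget is a form of Balas's disjunctive lifting [17]. The chain to which our instance reduces resembles Nesterov's worst-case quadratic [3]. Harrow, Hassidim and Lloyd [18] encode quantum circuits in linear systems, and iterate a hypothetical faster solver to obtain a collapse. Theorem 2 uses the same iteration idea.

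## 3 Parallel Time of Box-Constrained Quadratics

### 3.1 Model

The parameters of (1) are the positive integers $N$, $\kappa$, $\log(1/\varepsilon)$, and the number $B$ of bits in each fixed-point entry. For any problem, "polylog" means a fixed power of the logarithm of the sum of its parameters.

**Definition 1.** *A parallel algorithm is a family of Boolean circuits of fan-in two, one for each value of the parameters, that a Turing machine can print in polylog space. Its time is the depth of the circuit.*

Such circuits may have $2^{\mathrm{polylog}}$ gates. Up to polylog factors in time, they simulate shared-memory machines with that many processors and polylog word length. This includes an asynchronous method whose workers happen to run in lockstep.

**Assumption 1.** *There are a language in P and a $\delta>0$ such that no parallel algorithm decides the language in time $O(n^\delta)$ on inputs of length $n$.*

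If Assumption 1 fails, then depth-first evaluation of the circuits gives $\mathrm P\subseteq\mathrm{SPACE}(n^\delta)$ for every $\delta>0$. For comparison, Williams's simulation [19] puts multitape time $t$ in space $O(\sqrt{t\log t})$. Similar non-parallelizability assumptions are used to build time-lock puzzles [20].

The following upper bound is standard. The appendix checks it in finite precision.

**Proposition 1.** *Accelerated projected gradient is a parallel algorithm that finds an $\varepsilon$-solution of (1) in time $\sqrt\kappa\log(1/\varepsilon)\cdot\mathrm{polylog}$.*

### 3.2 Main results

We represent a computation as an iterated quadratic map over $\mathbb F_2$. Let $n=2^m\ge2$, index coordinates by $\{0,1\}^m$, and let

$$G(s)_i=d_i+\sum_{u,v}w_{iuv}\,s_us_v,\qquad s\in\mathbb F_2^n. \tag{2}$$

The *output* of $(G,D)$ is coordinate $0$ of the $D$-th iterate $G^D(0)$.

This covers circuits. In a NAND circuit with fixed inputs, set $G(s)_i=1+s_us_v$ for a gate $i$ with predecessors $u,v$, let $G(s)_i$ be constant for an input, and give the output node index $0$. A circuit of depth $D$ is then evaluated by $D+1$ iterations.

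**Theorem 1 (Simulation).** *There is an absolute constant $c_0$ with the following property. Let $G$ be as in (2), let $D\ge1$ and $\kappa\ge2$ be integers, and put $\Delta=(\log n\cdot\log\kappa)^4$. Suppose that*

$$\kappa\ge c_0\Delta,\qquad \varepsilon\le\frac1{16}\exp\Big(-\frac{c_0\Delta D}{\sqrt\kappa}\Big).$$

*Then, in space polynomial in $\log(nD\kappa)$, one can construct an instance of (1) and two disjoint index sets $I_0,I_1$ such that:*

1. *$b=e_1$, $N\le D\kappa^{c_0\log n}$, $B=O(\log n\log\kappa)$, and $\|Q\|\le18\max_iQ_{ii}$.*
2. *If $o$ is the output of $(G,D)$, the minimizer is positive on $I_o$ and zero on $I_{1-o}$.*
3. *Every $\varepsilon$-solution $z$ satisfies $\sum_{i\in I_o}z_i>\sum_{i\in I_{1-o}}z_i$.*

In the notation of [1, 4], part 1 gives $L_{\rm res}/L_{\max}\le18$. The instances therefore have the weak coupling that asynchronous analyses regard as most favorable.

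**Theorem 2 (Optimality of acceleration).** *Fix a rational $\nu\in(0,1]$. For integers $H\ge2$ put*

$$\kappa_H=\lceil H^{2\nu}\rceil,\qquad\varepsilon_H=32^{-\lceil H^{1-\nu}\rceil},$$

*so that $\sqrt{\kappa_H}\log(1/\varepsilon_H)=\Theta(H)$. The following statements are equivalent.*

1. *For some $\eta>0$, a parallel algorithm finds $\varepsilon_H$-solutions of the instances with $\kappa=\kappa_H$ and $b=e_1$ in time $H^{1-\eta}\cdot\mathrm{polylog}$, for all $H$.*
2. *For every $\delta>0$, a parallel algorithm evaluates any given circuit with $S$ nodes and depth at most $D\le S$ in time $D^\delta\cdot\mathrm{polylog}$.*
3. *For every $\delta>0$, a parallel algorithm finds $\varepsilon$-solutions of all instances of (1) in time $(\sqrt\kappa\log(1/\varepsilon))^\delta\cdot\mathrm{polylog}$.*

*Under Assumption 1, all three are false.*

Taking $\nu=1$ excludes time $\kappa^{1/2-\eta}\cdot\mathrm{polylog}$ already at $\varepsilon=1/32$. Taking $\nu=1/2$ excludes time $(\sqrt\kappa+\log(1/\varepsilon))\cdot\mathrm{polylog}$. One might have hoped for the latter by identifying the active set and then solving a linear system.

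Assumption 1 names no particular exponent, yet it yields the exact one. The reason is that Theorem 1 loses only polylogarithmic factors in depth, so any polynomial saving can be applied repeatedly.

### 3.3 Idea of the construction

We never store the bits of the computation in separate variables. A state is described by its multilinear extension $P$ over a field of size $q=\Theta(\kappa)$. There is one variable for each pair $(r,a)$, and the state is encoded by the indicator of the pairs with $a=P(r)$. After normalization this is a unit vector.

Three operations act on such vectors, each through penalties of bounded curvature.

- A *map link* applies a function to the value $a$.
- A *line link* recovers an affine function from its values. Two distinct points determine a line, which makes the centered point–line incidence operator an isometry. A chain of line and map links evaluates $P$ at any chosen point, but it consumes the encoding.
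- A *read link* obtains one bit of such a value and keeps the encoding. It divides the signal between the two guesses for the bit, and penalizes the wrong guess at the end of a side chain.

Two evaluations of $P$ are enough to advance the computation. We show that the minimizer is a combination of a known family of indicators, determined by the true computation. Its amplitudes along the main chain shrink by a factor of only $1-\mathrm{polylog}/\sqrt\kappa$ per link.

## 4 Application to Kernel SVM

The dual of the kernel SVM without a bias term, with penalty $C=1$, is

$$\min_{\alpha\in[0,1]^N}\ \tfrac12\alpha^\top K\alpha-\mathbf 1^\top\alpha, \tag{3}$$

where $K$ is the label-signed kernel matrix. We take $K$ as the input, so kernel evaluations are free. Every positive definite matrix arises from some data set and kernel. We define $\varepsilon$-solutions as for (1).

**Corollary 1.** *Under Assumption 1, for no $\eta>0$ is there a parallel algorithm that finds $\varepsilon$-solutions of (3), for all $\varepsilon$ and all $K$ with $\frac15I\preceq K\preceq\kappa I$, in time $\kappa^{1/2-\eta}(\log(1/\varepsilon))^{O(1)}\cdot\mathrm{polylog}$. Accuracy $\varepsilon=\Theta(N^{-2}\kappa^{-4})$ suffices for this conclusion.*

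## 5 Conclusion

Unless all of P parallelizes, bound constraints raise the parallel time of quadratic minimization from polylogarithmic to essentially $\sqrt\kappa$, among algorithms whose time is polylogarithmic in the input size.

The reduction has quasi-polynomial size, so the hard instances have $\kappa=N^{o(1)}$. Our results therefore do not constrain methods whose time is polynomial in $N$, such as interior point methods. We leave open whether a polynomial-size reduction exists, and whether Corollary 1 holds for a fixed kernel such as the Gaussian.

## A Appendix

Let $h$ be the largest power of two with $24h\le\sqrt\kappa$, and put

$$q=h^2=2^k,\qquad \mu=1/q,\qquad \ell=5m(k+1).$$

Let $\mathbb F$ be the field with $q$ elements, written as $k$-bit strings. Since $h>\sqrt\kappa/48$ and $\ell^4\le625\Delta$, the hypotheses of Theorem 1 with $c_0$ large enough imply

$$h\ge500\,\ell^2,\qquad \varepsilon\le\tfrac1{16}\exp(-404\,\ell^4D/h). \tag{4}$$

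"Small space" means space polynomial in $\log(nD\kappa)$.

**Lemma 1.** *There is a sequence of multilinear polynomials $P_0,P_1,\dots$ over $\mathbb F$, with at most $4mD$ steps and at most $5m$ variables in each polynomial, such that*

$$P_{j+1}(c)=F_j\big(c,\ P_j(\alpha_j(c)),\ P_j(\beta_j(c))\big)\quad\text{for all }c. \tag{5}$$

*Here $P_0$ is the zero polynomial in $m$ variables. Only the last polynomial has no variables, and it equals the output $o$. The maps $F_j,\alpha_j,\beta_j$ can be computed from $G$, $D$ and $j$ in small space.*

*Proof.* A hat denotes the unique multilinear extension of a function on a Boolean cube. Given $\hat s$, first form

$$P(r,u,v,u',v')=\hat w(r,u,v)\,\hat s(u')\,\hat s(v').$$

This step has the form (5). The result is multilinear in $5m$ variables, because the three factors use disjoint variables.

Next treat the $2m$ pairs $(u_i,u_i')$ and $(v_i,v_i')$ one at a time. For each pair, replace the current polynomial by the sum of its restrictions to the values $(0,0)$ and $(1,1)$. In the last of these steps also add $\hat d(r)$. Each step has the form (5) and preserves multilinearity. The result is

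$$\hat d(r)+\sum_{u,v\in\{0,1\}^m}\hat w(r,u,v)\,s_us_v,$$

which is the multilinear extension of $G(s)$.

Repeat this $D$ times starting from $s=0$, and finish with one step that evaluates at the origin. The last $F_j$ may be taken to have values in $\{0,1\}$. There are $(2m+1)D+1\le4mD$ steps. Field arithmetic, and the sums of at most $n^3$ terms defining $\hat w$ and $\hat d$, take small space. □

**Definition 2.**

1. A *level* is a pair $(C,A)$ of finite sets, called contexts and answers. It has one variable $x(c,a)\ge0$ for each $(c,a)\in C\times A$, and the inner product
$$\langle x,\tilde x\rangle=\frac1{|C|}\sum_{c,a}x(c,a)\tilde x(c,a).$$
A *table* is a map $y:C\to A$. The indicator $1_y$ of its graph is a unit vector. Below, $x$ and $x'$ are the variables of the source and target levels of a link. Each *residual* is also indexed by contexts and answers, and is normed in the same way.

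2. A *map link* goes from $(C,A)$ to $(C',A')$. It is given by a surjection $\pi:C'\to C$ with fibers of equal size, and by maps $F(c,\cdot):A\to A'$, for $c\in C'$, that are at most two-to-one. Its residual is
$$x(\pi(c),a)-x'(c,F(c,a)),\qquad(c,a)\in C'\times A.$$
It *carries* a table $y$ to the table $c\mapsto F(c,y(\pi(c)))$.

3. Let $\mathcal L$ be the set of the $q^2$ affine functions $\mathbb F\to\mathbb F$. A *line link* goes from $(C\times\mathbb F,\ R\times\mathbb F)$ to $(C,\ R\times\mathcal L)$. We call the component in $R$ the *register*. Put $\bar x(c,r;\rho,a)=\frac1q\sum_{a'}x(c,r;\rho,a')$. The residual is
$$\frac1q\sum_{r\in\mathbb F}(x-\bar x)(c,r;\rho,\lambda(r))-x'(c;\rho,\lambda),\qquad c\in C,\ (\rho,\lambda)\in R\times\mathcal L.$$
The link also has the *projection term* $\|\bar x\|^2$. It carries a table of the form $(c,r)\mapsto(\rho(c),\lambda_c(r))$, with $\lambda_c\in\mathcal L$, to $c\mapsto(\rho(c),\lambda_c)$.

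4. Let $\alpha:C\to\mathbb F^p$ with $1\le p\le5m$. The *evaluation chain at $\alpha$* starts at the level $(C\times\mathbb F^p,\ R\times\mathbb F)$. For $i=p,\dots,1$ it applies a line link in $r_i$, followed by $k$ map links. These rewrite $\lambda$ as the pair formed by $\lambda(\alpha(c)_i)$ and its slope, and erase the slope one bit per link. The chain has $p(k+1)\le\ell$ links and never changes $c$ or the register. For every multilinear $P$, it carries
$$(c,r)\mapsto(\rho(c),P(r))\qquad\text{to}\qquad c\mapsto(\rho(c),P(\alpha(c))).$$

5. A *read link for bit $i$ at $\alpha$* goes from $(C\times\mathbb F^p,\ R\times\mathbb F)$ to $(C\times\mathbb F^p,\ R\times\{0,1\}\times\mathbb F)$. It contains a *guess level* of the same shape as its target. Write the variables of the guess level as $u=(u_0,u_1)$, and those of the target as $x'=(x'_0,x'_1)$, according to the new register bit $\sigma$. There are two residuals:
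$$x-u_0-u_1\qquad\text{and}\qquad\big(u_\sigma-u_{1-\sigma}-x'_\sigma\big)_{\sigma=0,1}.$$
An evaluation chain at $\alpha$, called the *side chain*, starts at the guess level. Its last level has one more projection term: the squared norm of the restriction to those answers $(\rho,\sigma,a)$ for which $\sigma$ differs from bit $i$ of $a$.

   For a source table $(\rho(c),P(r))$, let $\sigma^+(c)$ be bit $i$ of $P(\alpha(c))$, let $\sigma^-=1-\sigma^+$, and put $y^\pm(c,r)=(\rho(c),\sigma^\pm(c),P(r))$. The read link carries the source table to $y^+$.

**The network.** The *main chain* starts at a level with a single variable $x_{\rm in}$. One map link carries its only table to the table $P_0$. Each step (5) is then realized as follows.

- One map link enlarges the context from $r$ to $(c,r)$.
- Next, $k$ read links put the bits of $P_j(\alpha_j(c))$ into the register.
- An evaluation chain at $\beta_j$ produces the table $c\mapsto(P_j(\alpha_j(c)),P_j(\beta_j(c)))$.
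- One map link appends the value of $F_j$, and $2k$ more erase the old answer.

A step uses at most $\ell+3k+2<2\ell$ main links. So the number $\Lambda$ of main links so far satisfies

$$\Lambda\le8m\ell D\le\ell^2D. \tag{6}$$

The level reached has one context, the answers $\{0,1\}$, and the table $o$. We append $h-1$ identity map links, which gives $h$ *output levels*. The main levels are numbered $0,\dots,\Lambda+h-1$.

On each main level we *mark* the table carried to it. On each level of a side chain, including the guess level, we mark the two tables carried from $y^+$ and $y^-$. These two have different registers at every context. Marked tables appear only in the analysis. The network itself is built from $F_j,\alpha_j,\beta_j$ alone.

Now let $x$ collect all the variables, with the direct sum inner product. Let $Mx$ collect all residuals, and let $\|\Pi x\|^2$ be the sum of the projection terms. Define

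$$\Phi(x)=\tfrac12\mathcal E(x)-x_{\rm in},\qquad \mathcal E(x)=\|(Mx)_+\|^2+\|\Pi x\|^2+\mu\|x\|^2. \tag{7}$$

The function $\Phi$ is differentiable and $\mu$-strongly convex.

**Lemma 2.** *We have $\|M\|^2\le15$ and $\|\Pi\|\le1$.*

*Proof.* Each level has at most one projection term, and that term is the squared norm of an orthogonal projection. Hence $\|\Pi\|\le1$.

Each residual is a difference of two linear maps applied to two levels. For a map link their norms are at most $1$ and $\sqrt2$. For the two residuals of a read link they are at most $1,\sqrt2$ and $2,1$.

For a line link, fix $c$ and $\rho$, and write $v(r,a)=(x-\bar x)(c,r;\rho,a)$. Then $\sum_av(r,a)=0$. If $r\ne r'$, the pair $(\lambda(r),\lambda(r'))$ runs through $\mathbb F^2$ exactly once as $\lambda$ runs through $\mathcal L$. So the cross terms vanish, and

$$\sum_{\lambda}\Big(\frac1q\sum_rv(r,\lambda(r))\Big)^2=\frac1{q^2}\sum_r\sum_\lambda v(r,\lambda(r))^2=\frac1q\sum_{r,a}v(r,a)^2.$$

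Summing over $\rho$ and averaging over $c$ gives $\|x-\bar x\|^2\le\|x\|^2$. Both norms are therefore at most $1$.

By Cauchy–Schwarz, the squared norm of each residual is at most $5$ times the sum of the squared norms of its two levels. Each level occurs in at most three residuals. □

Let $\mathcal S$ be the cone of nonnegative combinations of the indicators of marked tables. We call the coefficients *amplitudes*. For a link, $\theta$ and $\theta'$ denote the amplitudes of a source table $y$ and of the table $y'$ to which it is carried. For a read link, $\psi$ and $\varphi$ denote the amplitudes of $y^+$ and $y^-$ on the guess level.

**Lemma 3.** *Let $x\in\mathcal S$.*

1. *$\mathcal E(x)$ equals $\mu$ times the sum of all squared amplitudes, plus the following terms:*
   - *$(\theta-\theta')_+^2$ for each marked table entering a map link;*
   - *$((1-\mu)\theta-\theta')_+^2+\mu\theta^2$ for each marked table entering a line link;*
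   - *$(\theta-\psi-\varphi)_+^2+(\psi-\varphi-\theta')_+^2+(\varphi-\psi)_+^2$ for each read link;*
   - *at the end of each side chain, the squared amplitude of the table carried from $y^-$.*
2. *Suppose that $\varphi\le\psi$ in every read link. Then $\nabla\Phi(x)$ is constant on the graph of each marked table, and nonnegative at all other variables.*

*Proof.* Side chains never mix different values of $c$ or of the register. Their two marked tables therefore contribute separately, and we may treat one table at a time. Gradients are taken in the inner product of Definition 2.

*Map link.* The residual equals $\theta-\theta'$ where $a=y(\pi(c))$, and is nonpositive elsewhere. Put $J=(\theta-\theta')_+$. The link contributes $J^2$ to $\mathcal E$. Because the fibers of $\pi$ have equal size, it contributes $J1_y$ and $-J1_{y'}$ to $\nabla\Phi$ on its two levels.

*Line link.* Let $\chi$ be the indicator of the source variables with register $\rho(c)$. Then $\bar x=\mu\theta\chi$ and $\|\bar x\|^2=\mu\theta^2$. The residual equals $(1-\mu)\theta-\theta'$ on the graph of $y'$. It is nonpositive elsewhere, since two distinct affine functions agree in at most one point. Put $J=((1-\mu)\theta-\theta')_+$, so that $J\le\theta$. The contribution to $\nabla\Phi$ is $-J1_{y'}$ on the target, and

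$$J(1_y-\mu\chi)+\mu\theta\chi=J1_y+\mu(\theta-J)\chi$$

on the source. This vector is nonnegative and constant on the graph of $y$. It vanishes on the graph of the other marked table, if there is one.

*Read link.* The first residual is $(\theta-\psi-\varphi)1_y$. The second is $(\psi-\varphi-\theta')1_{y^+}+(\varphi-\psi)1_{y^-}$. This gives the stated terms. Put $J=(\theta-\psi-\varphi)_+$ and $J'=(\psi-\varphi-\theta')_+$. If $\varphi\le\psi$, the contributions to $\nabla\Phi$ on the source, guess and target levels are

$$J1_y,\qquad (J'-J)1_{y^+}-(J'+J)1_{y^-},\qquad -J'1_{y^+}.$$

The projection at the end of the side chain annihilates the indicator carried from $y^+$ and fixes the one carried from $y^-$.

Finally, the gradients of $\frac\mu2\|x\|^2$ and $-x_{\rm in}$ are combinations of marked indicators. Adding all contributions proves both claims. □

**Lemma 4.** *The minimizer $x^*$ of $\Phi$ over $x\ge0$ lies in $\mathcal S$. Let $\theta_t$ be its amplitude on main level $t$. Then $\theta_0>0$,*

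$$|\Phi(x^*)|\le\frac{\theta_0^2}{2h}\,e^{4\ell\Lambda/h},\qquad\text{and}\qquad \theta_t\ge\theta_0\,e^{-1-200\ell^2\Lambda/h}\ \text{ on every output level.}$$

*Proof.* We first study the minimizer of $\Phi$ over $\mathcal S$, and then show that it is the global minimizer.

*Step 1: side chains.* Fix $\psi$ and $\varphi$ in a read link, and minimize over the later amplitudes of its side chain. By homogeneity, the terms of the side chain, including the $\mu$-terms of all its levels, reduce to $g_+\psi^2+g_-\varphi^2$. Keeping the amplitude constant shows that

$$0<g_+\le(2\ell+1)\mu\le3\ell\mu.$$

For $g_-$, take $\varphi=1$. Let $J_1,J_2,\dots$ be the positive parts in Lemma 3 along the chain, and let $\varphi_{\rm end}$ be the last amplitude. Then $\varphi_{\rm end}+\sum_iJ_i\ge(1-\mu)^\ell$. By Cauchy–Schwarz and (4),

$$g_-\ge\frac{(1-\mu)^{2\ell}}{\ell+1}\ge\frac1{4\ell}.$$

*Step 2: tails of the main chain.* Fix $\theta_t$. Consider $\mu\theta_t^2$ together with all terms of the links and levels after main level $t$. By homogeneity, their minimum is $E_t\theta_t^2$ for some $E_t>0$.

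We bound $E_t$ by trial amplitudes. In every read link, set $\varphi=0$ and let $\psi$ equal the source amplitude. First take the amplitude $(1-j/h)_+$ on level $t+j$. At most $h$ of these are nonzero. Each such level, together with its outgoing link, costs at most $h^{-2}+4\ell\mu$. Hence

$$E_t\le\Gamma:=5\ell/h,\qquad \ell\Gamma\le1/100, \tag{8}$$

where the second inequality comes from (4). Taking all main amplitudes equal to $1$ instead gives

$$E_0\le(4\ell\Lambda+h)\mu\le\frac{e^{4\ell\Lambda/h}}h,\qquad E_t\le\frac1h\quad(t\ge\Lambda). \tag{9}$$

The minimum of $\Phi$ over $\mathcal S$ is that of $\frac12E_0\theta_0^2-\theta_0$. So $\theta_0=1/E_0>0$, and the minimum equals $-E_0\theta_0^2/2$.

*Step 3: loss across one link.* Suppose $\theta_t>0$. Across a map link or a line link, minimizing over $\theta_{t+1}$ gives, respectively,

$$\theta_{t+1}=\frac{\theta_t}{1+E_{t+1}}\qquad\text{or}\qquad\theta_{t+1}=\frac{(1-\mu)\theta_t}{1+E_{t+1}}. \tag{10}$$

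In both cases $\theta_{t+1}\ge(1-2\Gamma)\theta_t$.

For a read link, rescale so that $\theta_t=1$. Minimizing over $\theta_{t+1}$ gives $\theta_{t+1}=(\psi-\varphi)_+/(1+E_{t+1})$. Put $g=E_{t+1}/(1+E_{t+1})\le\Gamma$. Then $(\psi,\varphi)$ minimizes

$$W=(1-\psi-\varphi)_+^2+g(\psi-\varphi)_+^2+(\varphi-\psi)_+^2+g_+\psi^2+g_-\varphi^2$$

over $\psi,\varphi\ge0$. The value at $(1,0)$ is $g+g_+\le2\Gamma$. With $J=(1-\psi-\varphi)_+$, the minimizer therefore satisfies

$$J\le\sqrt{2\Gamma}\le0.15,\qquad\varphi\le\sqrt{8\ell\Gamma}\le0.29,\qquad\psi\ge1-J-\varphi\ge0.56.$$

In particular, $\psi>\varphi$.

Stationarity in $\psi$ gives $J=g(\psi-\varphi)+g_+\psi>0$. Hence $\psi+\varphi=1-J<1$, and so $J\le2\Gamma$. Either $\varphi=0$, or stationarity in $\varphi$ gives $g_-\varphi=J+g(\psi-\varphi)\le3\Gamma$. In both cases $\varphi\le12\ell\Gamma$. Thus

$$\theta_{t+1}=\frac{1-J-2\varphi}{1+E_{t+1}}\ge(1-26\ell\Gamma)(1-\Gamma)\ge1-27\ell\Gamma.$$

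By (8), $1-27\ell\Gamma\ge e^{-40\ell\Gamma}=e^{-200\ell^2/h}$. By induction, all main amplitudes are positive, $\varphi<\psi$ in every read link, and $\theta_\Lambda\ge\theta_0e^{-200\ell^2\Lambda/h}$. By (9) and (10), the remaining links lose a factor of at most $(1+1/h)^{h-1}\le e$.

*Step 4: global optimality.* Part 2 of Lemma 3 now applies at the minimizer $x$ over $\mathcal S$. On a marked table $y$, the constant value of the gradient is $\langle\nabla\Phi(x),1_y\rangle$. By optimality over $\mathcal S$, this value is nonnegative, and it is zero if the amplitude of $y$ is positive. At all other variables, $x$ is zero and the gradient is nonnegative. Therefore $\nabla\Phi(x)\ge0$ and $\langle\nabla\Phi(x),x\rangle=0$, which means $x=x^*$. The bound on $|\Phi(x^*)|$ follows from (9). □

### Proof to Theorem 1

*Proof.* Introduce a slack variable $\xi_i\ge0$ for each entry of $Mx$, and put

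$$\tilde f(x,\xi)=\tfrac12\big(\|Mx+\xi\|^2+\|\Pi x\|^2+\mu\|x\|^2\big)-x_{\rm in}.$$

Then $\min_{\xi\ge0}\tilde f(x,\xi)=\Phi(x)$. Every context set has size a power of $q=h^2$. So dividing each coordinate by the square root of its number of contexts, which is a power of two, makes the inner product standard. Let $Q_0$ be the Hessian of $\tilde f$ in these coordinates.

By Lemma 2,

$$\|Mx+\xi\|^2\le16(\|x\|^2+\|\xi\|^2),\qquad \|x\|^2+\|\xi\|^2\le2\|Mx+\xi\|^2+31\|x\|^2.$$

It follows that $\frac\mu{32}I\preceq Q_0\preceq18I$. Set $Q=32h^2Q_0$ and $z=(x,\xi)/(32h^2)$, with $x_{\rm in}$ as the first coordinate. Then

$$I\preceq Q\preceq576h^2I\preceq\kappa I,\qquad \tilde f(x,\xi)=32h^2f(z),\qquad f(z)=\tfrac12z^\top Qz-z_1.$$

The minimizer $z^*$ of $f$ over $z\ge0$ satisfies $\|z^*\|^2\le z^{*\top}Qz^*=z_1^*$. Hence $\|z^*\|\le1$, and $z^*$ is also the minimizer over $[0,1]^N$.

*Part 1.* The diagonal entry of $Q$ at a slack variable is $32h^2\ge\|Q\|/18$. There are $O(\ell\Lambda+h)$ levels and residuals, each with at most $q^{10m+3}$ entries, so $N\le D\kappa^{O(m)}$. The entries of $M$ and $\Pi$ are dyadic rationals with $O(mk)$ bits. By Lemma 1, each can be computed from its indices in small space. The entries of $Q$ are sums of products of these, so they too have $O(mk)$ bits and can be computed in small space.

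*Part 2.* For $a\in\{0,1\}$, let $I_a$ consist of the $h$ output-level variables with answer $a$. The claim follows from Lemma 4.

*Part 3.* Let $(x,\xi)$ correspond to an $\varepsilon$-solution. Strong convexity and Lemma 4 give

$$\frac\mu2\|x-x^*\|^2\le\Phi(x)-\Phi(x^*)\le\varepsilon|\Phi(x^*)|\le\frac{\varepsilon\theta_0^2}{2h}e^{4\ell\Lambda/h}.$$

The linear functional $\tau(x)=\sum_{I_o}x_i-\sum_{I_{1-o}}x_i$ has norm $\sqrt{2h}$. By (4) and (6), $\varepsilon\le\frac1{16}e^{-404\ell^2\Lambda/h}$. Therefore

$$|\tau(x)-\tau(x^*)|\le h\theta_0\sqrt{2\varepsilon}\,e^{2\ell\Lambda/h}\le\frac{h\theta_0}{\sqrt8}\,e^{-200\ell^2\Lambda/h}.$$

Lemma 4 gives $\tau(x^*)\ge h\theta_0e^{-1-200\ell^2\Lambda/h}$. Since $\sqrt8>e$, we conclude that $\tau(x)>0$. □

### Proof to Proposition 1

*Proof.* Let $t=\lceil\sqrt\kappa\rceil$ and $z_0=z_{-1}=0$. The method sets

$$v_j=z_j+\tfrac{t-1}{t+1}(z_j-z_{j-1}),\qquad z_{j+1}=\mathrm{proj}_{[0,1]^N}\big(v_j-t^{-2}\nabla f(v_j)\big).$$

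From any feasible pair $(z_j,z_{j-1})$, one step multiplies

$$U_j=f(z_j)-f^*+\tfrac12\|tz_j-(t-1)z_{j-1}-z^*\|^2$$

by at most $1-1/t$; see the analysis of V-FISTA in [21, Chapter 10]. Also $U_0\le2|f^*|$.

If $b\le0$, all iterates equal the minimizer $0$. Otherwise some $b_i\ge2^{-B}$, so $|f^*|\ge2^{-2B}/(2\kappa)$. Rounding an iterate down to $p$ bits keeps it feasible and changes $U_j$ by at most $2^{B-p}\,\mathrm{poly}(N,\kappa)$. These errors accumulate by a factor of at most $t$. Hence $p=O(B+\log(N\kappa/\varepsilon))$ bits and $O(t\log(1/\varepsilon))$ steps suffice. Each step is a uniform circuit of polynomial size and polylog depth. □

### Proof to Theorem 2

*Proof.* **1 implies 2.** We may take $\eta<1$ rational. Consider a NAND circuit with fixed inputs, $S$ nodes and depth at most $D\le S$. By padding, assume that $S$ exceeds a large constant. Convert the circuit into a map (2) with $n\le2S$, to be iterated $D+1$ times. Put

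$$H=D\,\lceil\log S\rceil^{\lceil9/\nu\rceil},\qquad\kappa=\kappa_H,\qquad\varepsilon=\varepsilon_H.$$

Then $\Delta=O(\log^8S)$ and $\kappa\ge\log^{18}S\ge c_0\Delta$. Moreover,

$$\sqrt\kappa\,\ln\frac1{16\varepsilon}\ge H^\nu\cdot H^{1-\nu}\ln2\ge c_0\Delta(D+1).$$

So Theorem 1 applies, and it gives an instance with $\log N=O(\log^2S)$.

Take the solver's circuit for these parameters, fix its inputs to this instance, and append the comparison in part 3 of Theorem 1. We obtain a circuit with the same value as the original one. Its size and depth satisfy

$$S'\le2^{\log^{O(1)}S},\qquad D'\le D^{1-\eta}\log^{O(1)}S,$$

and it can be printed in space $\log^{O(1)}S$.

Apply this transformation $j$ times, where $j$ is a constant with $(1-\eta)^j\le\delta$. A fixed number of polylog-space maps compose to a polylog-space map, by recomputing intermediate bits when they are needed. The final circuit has size $2^{\log^{O(1)}S}$ and depth at most $D^\delta\log^{O(1)}S$.

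Every polylog-space map is computed by a parallel algorithm in polylog time [22], so we can construct the final circuit in that time. We then evaluate it by sweeps that update all gates at once. Each sweep takes polylog time, and the number of sweeps is its depth. This proves statement 2.

**2 implies 3.** Apply the evaluator to all output bits of the circuit of Proposition 1 in parallel.

**3 implies 1.** Take $\delta=1/2$.

Finally, every language in P reduces in logarithmic space to evaluating a circuit of size $n^c$, for some constant $c$ [23]. Statement 2 then decides it in time $n^{c\delta}\log^{O(1)}n$ for every $\delta>0$. This contradicts Assumption 1. □

### Proof to Corollary 1

*Proof.* Take an instance of (1) with $b=e_1$. As in the proof of Theorem 1, its minimizer $z^*$ also minimizes over $z\ge0$, and $\|z^*\|\le1$. With $E=\mathrm{diag}(0,1,\dots,1)$, put

$$K=\begin{pmatrix}4Q&E\\E&\frac12I\end{pmatrix}.$$

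Since $4s^2-2st+\frac12t^2\ge\frac15(s^2+t^2)$ for all real $s,t$, we have $\frac15I\preceq K\preceq5\kappa I$.

Consider the gradient of (3) at $\alpha^*=(z^*/4,\mathbf 1)$. Its first block is $Qz^*-e_1$, which is nonnegative and orthogonal to $z^*$. Its second block is $Ez^*/4-\frac12\mathbf 1<0$. So $\alpha^*$ is the minimizer.

The optimal value of (3) is at least $-2N$, so an $\varepsilon$-solution $\alpha$ satisfies $\|\alpha-\alpha^*\|^2\le20N\varepsilon$. Multiply its first block by $4$ and project onto the box. The resulting point $z$ satisfies $\|z-z^*\|\le4\sqrt{20N\varepsilon}$.

On the box, $f$ is $2\kappa\sqrt N$-Lipschitz. Also $f^*\le f(e_1/\kappa)\le-1/(2\kappa)$. Hence $z$ is a $1/32$-solution of (1) once $\varepsilon\le cN^{-2}\kappa^{-4}$, for a small absolute constant $c$. For this $\varepsilon$, any fixed power of $\log(1/\varepsilon)$ is polylog. The assumed algorithm would therefore give statement 1 of Theorem 2 with $\nu=1$, which is false under Assumption 1. □
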